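# The Exact Error Exponent of Best Action Identification on the Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic linear bandit on the unit ball of $\mathbb R^d$ in which the learner takes $t$ actions and must then name a direction within angle $\alpha$ of the unknown parameter $\theta^*$. Geng and Lai proposed playing batches made of the estimated best action and $d-1$ actions orthogonal to it. We ask how often the estimated best action needs to be played, and find that the answer is in a fraction $\sin^2\alpha$ of the batches. We first show that playing it in every batch gives no better error exponent than a fixed design. We then give a simple algorithm with error probability at most

$$\exp\left(-\frac{\|\theta^*\|^2\,t}{2\sigma^2}\cdot\frac{\sin^2\alpha}{d-1+\sin^2\alpha}+O(\log t)\right),$$

and prove that this exponent is minimax optimal for every $d\ge2$ and $\alpha\in(0,\pi/2]$. The algorithm knows neither $\sigma$ nor $\|\theta^*\|$, and for $\alpha\le\pi/4$ it does not need to know $t$. We also characterize all attainable trade-offs between different angles, and show that a two-stage policy can be optimal if and only if $\alpha\ge\pi/4$.

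## I. Introduction

In best arm identification with a fixed budget, a decision maker samples for $t$ rounds and then recommends an arm [1]. The error probability decays exponentially in $t$, but the best exponent is hard to find. Errors happen on atypical sample paths, and on these paths the estimates that guide the sampling are themselves wrong. For two Gaussian arms a fixed allocation is optimal [2]. With more arms, adaptive designs dominate uniform sampling [3], yet in general no algorithm matches the best fixed allocation on every instance [4], [5]. Komiyama, Tsuchiya and Honda [6] characterized the minimax exponent as the limit of a sequence of variational problems. They also gave a simpler oracle bound, whose attainability they left open.

For linear bandits, most identification results concern finite action sets [7], [8]. On the unit sphere, Jedra and Proutiere [9] showed that cycling through a fixed basis is optimal up to a constant factor in the fixed confidence setting. Maiti, Xu and Jamieson [10] showed that on the ball, adaptivity improves the minimax sample complexity by at most logarithmic factors. These results do not determine the exponent, or say whether adaptivity changes it.

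Geng and Lai [11] gave a geometric reason to expect that it does. The mean reward is a cosine of the angle between the action and $\theta^*$. The cosine is flat at its peak and steep at its zero, so actions orthogonal to the current estimate say the most about the best action. Their algorithm plays, in each batch, the direction of the current estimate and $d-1$ orthogonal directions. However, every orthonormal basis adds the same matrix $I$ to the design matrix. To profit from their observation, one has to omit the first action of some batches.

In this paper, we determine how often that action can be omitted and what is gained. To find the best action within angle $\alpha$ with error probability $\delta\to0$, a fixed design needs $d/\sin^2\alpha$ units of $2\sigma^2\|\theta^*\|^{-2}\log(1/\delta)$ actions. We show that the optimal number of units is exactly

$$1+\frac{d-1}{\sin^2\alpha}.$$

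The second term pays for locating the axis of $\theta^*$, and the first for telling $\theta^*$ from $-\theta^*$. Our lower bound is of the oracle type in [6], so in this model the need to learn the design from the data costs nothing in the exponent. The gain over fixed designs is less than a factor $d/(d-1)$. The interest of the result is that it is exact, in a problem where fixed designs and the usual two-stage designs both fall short. To our knowledge, the exponent was not known for any $d\ge 2$ and $\alpha<\pi/2$.

Several ingredients have precedents. In the plane, measuring orthogonally to the reward-weighted sum of past actions is the feedback rule of adaptive homodyne phase measurement, due to Wiseman and Killip [12], [13]. They also used the simple evolution of the length of this sum. Their criterion is the phase variance, and their final estimators differ from ours. Two-stage schemes are standard for attaining optimal asymptotic variances [14]. Our recommendation is motivated by data least squares [15], and our key inequality resembles the energy bound for the LMS filter [16]. We use the method of mixtures as in [17], with a different normalization, and a change of measure as in [2], [6]. All proofs are given in full.

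Section II states the model. Section III discusses the limits of existing designs, and then presents the algorithm and its analysis. Section IV gives numerical examples, and Section V concludes.

**Notations:** $\|x\|$ is the Euclidean norm, $\|x\|_A^2=x^TAx$, and $\angle(x,y)\in[0,\pi]$ is the angle between nonzero vectors. We write $a_+=\max\{a,0\}$. The orthogonal complement of $v$ is $v^\perp$, and $e_1,\dots,e_d$ is the standard basis.

## II. Problem Formulation

Let $d\ge2$. In round $i$ the learner picks $x_i\in\mathbb R^d$ with $\|x_i\|\le1$ and observes

$$y_i=\langle x_i,\theta^*\rangle+\eta_i,\qquad 0<\|\theta^*\|\le S .$$

Given the past and $x_i$, the noise $\eta_i$ is centered and sub-Gaussian with variance proxy $\sigma^2$. Our upper bound holds for every such noise. The lower bounds use i.i.d. $N(0,\sigma^2)$ noise, and $P_\theta$, $\mathbb E_\theta$ refer to this Gaussian model with parameter $\theta$. As in [11], $X_t$ is the matrix with rows $x_1^T,\dots,x_t^T$ and $Y_t$ is the vector of rewards. The design matrix is $V_t=X_t^TX_t$.

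A *policy* $\mathcal A$ specifies, for each budget $t$, a possibly randomized adaptive rule that takes at most $t$ actions and recommends a unit vector $\hat x_t$. It is *anytime* if its actions do not depend on $t$. It is *two-stage* if it chooses a first group of actions before seeing any reward, and all remaining actions at once after seeing the rewards of that group.

The best action is $\theta^*/\|\theta^*\|$. For $\alpha\in(0,\pi/2]$, we count an error when $\angle(\hat x_t,\theta^*)\ge\alpha$, that is, when $\hat x_t$ earns at most a fraction $\cos\alpha$ of the optimal reward. Define

$$p_t(r,\alpha)=\sup_{\|\theta\|=r}P_\theta\big(\angle(\hat x_t,\theta)\ge\alpha\big),$$

$$\Gamma_{\mathcal A}(r,\alpha)=\liminf_{t\to\infty}\frac{2\sigma^2}{r^2t}\log\frac1{p_t(r,\alpha)},\qquad \Gamma_{\mathcal A}(\alpha)=\inf_{0<r\le S}\Gamma_{\mathcal A}(r,\alpha).$$

The performance metric $\Gamma_{\mathcal A}(\alpha)$ is the worst-case exponent per unit of signal-to-noise ratio. It is a minimax criterion of the kind used in [6], with complexity measure $2\sigma^2/\|\theta\|^2$. We will show that its optimal value is

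$$\Gamma^*(\alpha)=\frac{\sin^2\alpha}{d-1+\sin^2\alpha}.$$

## III. Algorithms and Performances

### A. Limitations of Existing Algorithms

The algorithm of [11] has $V_t=(t/d)I$ whenever $d$ divides $t$. The following result therefore covers it, together with every non-adaptive design, whatever recommendation rule is used.

**Theorem 1.** *Suppose that for infinitely many $t$, the matrix $\mathbb E_\theta[V_t]$ does not depend on $\theta$. Then $\Gamma_{\mathcal A}(r,\alpha)\le(\sin^2\alpha)/d$ for all $r$ and $\alpha$.*

*Proof:* See Appendix A.

The natural remedy is to estimate the direction in a first stage, and then concentrate on its orthogonal complement. This is not enough.

**Theorem 2.** *If $\alpha<\pi/4$, every two-stage policy has $\Gamma_{\mathcal A}(\alpha)<\Gamma^*(\alpha)$.*

*Proof:* See Appendix B.

The intuition is as follows. To reach $\Gamma^*(\alpha)$, the first stage must be short. The second stage is then so long that its rewards can move the estimate away from the direction for which it was designed. An optimal design has to keep following the data, and it has to do so without wasting effort when the data drift.

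### B. Proposed Algorithm and Performance Analysis

The algorithm runs in $k$ batches. Of these, $n\ge1$ are *full* and contain $d$ actions, and $m=k-n$ are *short* and contain $d-1$ actions. It thus takes $t=n+(d-1)k$ actions. The set $\mathcal I\subset\{2,\dots,k\}$ of short batches is deterministic. There are two modes:

- *Tracking*, which requires $n\le m$ and allows any such $\mathcal I$.
- *Committing*, which requires $n\ge m$ and $\mathcal I=\{n+1,\dots,k\}$.

Let $b_j$ be the value of $X^TY=\sum_iy_ix_i$ after batch $j$, with $b_0=0$. Let $u_j=b_j/\|b_j\|$, or $u_j=e_1$ if $b_j=0$.

> **Algorithm 1**
>
> For $j=1,\dots,k$:
>
> - If $j\notin\mathcal I$, play $e_1,\dots,e_d$.
> - If $j\in\mathcal I$, set $v_j=u_{j-1}$ when tracking and $v_j=u_n$ when committing. Play an orthonormal basis of $v_j^\perp$.
>
> Set $J=\frac1m\sum_{j\in\mathcal I}\big(1-\langle v_j,u_k\rangle^2\big)$, with $J=0$ if $m=0$, and
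> $$\omega=n-(n-m)_+J,\qquad M=\sum_{j\in\mathcal I}v_jv_j^T+\omega\,u_ku_k^T .$$
> Recommend a unit eigenvector $\hat x$ of $M$ for its largest eigenvalue, with $\langle\hat x,u_k\rangle\ge0$.

When tracking, $\omega=n$. The recommendation is then the principal axis of the omitted directions, together with $n$ copies of the final direction.

In [11] the ridge estimate, with a scalar regularizer, is parallel to $X^TY$. A short tracking batch is therefore their batch with its first action removed. Once actions are removed, the two vectors are no longer parallel, and we follow $X^TY$. The reason is that a short batch then changes $b_j$ only by an orthogonal increment. In the analysis, this lets $b_k$ be treated as a sum of $n$ noisy copies of $\theta^*$, however much it has rotated.

Let $h_j\in\{d-1,d\}$ be the size of batch $j$. When tracking, let $c_j$ be the number of full batches among the first $j$. When committing, let $c_j=j$ for $j\le n$ and $c_j=j-n$ for $j>n$. Put

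$$C=\prod_{j=1}^k(1+1/c_j)^{h_j/2}.$$

**Theorem 3.** *Under sub-Gaussian noise, for all $\theta^*\ne0$, $\alpha\in(0,\pi/2]$ and $\kappa\in(0,1]$, Algorithm 1 satisfies*

$$P\big(\angle(\hat x,\theta^*)\ge\alpha\big)\le C\,\kappa^{-t/2}\exp\left(-\frac{\|\theta^*\|^2}{2\sigma^2}\Big(\min\{n,\,k\sin^2\alpha\}-\kappa\Big)\right).$$

*Proof:* See Appendix C.

With $k$ full batches, the exponent would be $k\sin^2\alpha$. Theorem 3 says that all but about $k\sin^2\alpha$ of the batches can be shortened without lowering it. The parameter $\kappa$ appears only in the analysis.

We next give a lower bound for arbitrary policies. Let

$$\varphi(p)=\sqrt{1+2\big(\log\tfrac1{2p}\big)_+}-1,$$

so that $\varphi(p)^2\sim2\log(1/p)$ as $p\to0$.

**Theorem 4.** *For every policy, every budget $t$, all $r,R\in(0,S]$ and all $\alpha\in(0,\pi/2]$,*

$$\frac t{\sigma^2}\ \ge\ \frac{\varphi\big(p_t(R,\pi/2)\big)^2}{(R+r\cos\alpha)^2}+(d-1)\,\frac{\varphi\big(p_t(r,\alpha)\big)^2}{r^2\sin^2\alpha}.$$

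*Proof:* See Appendix D.

To compare the two bounds, we make a fraction $w$ of the batches full.

- For $0<w\le1/2$, the policy $\mathcal T_w$ tracks, with $\max\{1,\lfloor wj\rfloor\}$ full batches among the first $j$. At any time it recommends from the batches completed so far, once there are at least two. It is anytime.
- For $1/2\le w\le1$, the policy $\mathcal C_w$ commits, with $n=\lceil wk\rceil$ and $k$ as large as the budget allows. It is two-stage.

For $w\in[0,1]$, define

$$G_w(\alpha)=\frac{\min\{w,\sin^2\alpha\}}{d-1+w}.$$

**Theorem 5.**

*(a) For every policy $\mathcal A$ there is $w\in[0,1]$ such that $\Gamma_{\mathcal A}(\alpha)\le G_w(\alpha)$ for all $\alpha\in(0,\pi/2]$.*

*(b) The policies $\mathcal T_w$ and $\mathcal C_w$, in their ranges of $w$, have $\Gamma_{\mathcal A}=G_w$. For each $\theta^*$ and $\alpha$, their error probability is at most $\exp\big(-\|\theta^*\|^2\,t\,G_w(\alpha)/(2\sigma^2)+O(\log t)\big)$.*

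*(c) For every $\alpha\in(0,\pi/2]$, $\max_{\mathcal A}\Gamma_{\mathcal A}(\alpha)=\Gamma^*(\alpha)$, attained at $w=\sin^2\alpha$. An anytime policy attains the maximum if $\alpha\le\pi/4$. A two-stage policy attains it if and only if $\alpha\ge\pi/4$.*

*Proof:* See Appendix E.

Thus the curves $G_w$ with $w>0$ form the entire Pareto frontier of exponents. Playing full bases throughout is the endpoint $w=1$, which is optimal only for $\alpha=\pi/2$. We add three remarks.

*Finite budgets.* Fix $t=n+(d-1)k$ and let $\sin^2\alpha=n/k$. Letting $\sigma\to0$ and then $\kappa\to0$ in Theorem 3 gives

$$\liminf_{\sigma\to0}\frac{2\sigma^2}{r^2}\log\frac1{p_t(r,\alpha)}\ge n=t\,\Gamma^*(\alpha).$$

By Theorem 4 with $R=S$ and $r\to0$, no rule with $t$ actions achieves a larger common value for all $r\le S$. So at low noise, Algorithm 1 is exactly optimal for this finite budget.

*Stopping rules.* The proof of Theorem 4 uses the budget only through $\operatorname{tr}\mathbb E_\theta[V_t]\le t$. It therefore also covers bounded stopping times whose expectation is at most $t$ for all $\|\theta\|\le S$.

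*Known norm.* Our criterion requires one policy to serve all norms, and a policy tuned to a single norm $r$ might do better there. However, Theorem 4 with $R=r$ gives

$$\frac1{\Gamma_{\mathcal A}(r,\alpha)}\ge\frac1{(1+\cos\alpha)^2}+\frac{d-1}{\sin^2\alpha}.$$

Knowing the norm therefore saves less than $3/4$ of a unit.

## IV. Numerical Examples

The smallest nontrivial case is $d=2$ and $n=m=1$, with three actions. After a rotation and a scaling, the first two rewards give $b_1=(1,0)$. The third action is $(0,1)$, with some reward $y$. The parameters that explain the data with total squared noise below $\|\theta\|^2$ satisfy

$$(\theta_1-1)^2+\theta_2^2+(\theta_2-y)^2<\theta_1^2+\theta_2^2 .$$

This is the inside of the parabola with focus $(1,y)$ and directrix $\theta_1=0$. The origin lies on the directrix, so the two tangents from the origin are perpendicular. Whatever $y$ is, all these parameters lie within $\pi/4$ of the bisector of the tangents, which is the recommendation of Algorithm 1. Three fixed actions can guarantee this accuracy only for squared noise up to $\frac34\|\theta\|^2$.

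The table lists $1/\Gamma$, the asymptotic number of actions in units of $2\sigma^2\|\theta^*\|^{-2}\log(1/\delta)$. The entries are values of the formulas above, not simulations.

| | $\alpha=10^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ |
|---|---|---|---|---|
| $d=2$, full bases | 66.3 | 8 | 4 | 2.67 |
| $d=2$, optimal | 34.2 | 5 | 3 | 2.33 |
| $d=5$, full bases | 165.8 | 20 | 10 | 6.67 |
| $d=5$, optimal | 133.7 | 17 | 9 | 6.33 |

## V. Conclusion

We have determined the minimax error exponent of best action identification on the unit ball, for every dimension and every tolerance up to a right angle. It is attained by playing orthogonally to $X^TY$ and completing the basis in a fraction $\sin^2\alpha$ of the batches. Fixed designs are suboptimal for all $\alpha<\pi/2$, and two-stage designs are suboptimal exactly when $\alpha<\pi/4$.

We have not determined the exact exponent when $\|\theta^*\|$ is known, or whether an anytime policy can be optimal for $\pi/4<\alpha<\pi/2$. Our polynomial prefactor has degree of order $d/\sin^2\alpha$, and it would be useful to reduce it for small tolerances.

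## Appendix A: Proof of Theorem 1

We begin with a two-point bound.

**Lemma 1.** *Let $\nu\in\mathbb R^d$ and let $z$ be a unit vector. Let $\theta_\pm=\nu+h_\pm z$ be nonzero, with $|h_\pm|\le h$ and $\angle(\theta_+,\theta_-)\ge2\alpha$. If $P_{\theta_\pm}(\angle(\hat x_t,\theta_\pm)\ge\alpha)\le p$ for both signs, then*

$$h^2\,z^T\mathbb E_\nu[V_t]\,z\ge\sigma^2\varphi(p)^2 .$$

*Proof:* Let $K=\sum_i\langle z,x_i\rangle\,(y_i-\langle x_i,\nu\rangle)$. Under $P_\nu$ this is a sum of martingale differences, and $\mathbb E_\nu[K^2]=\sigma^2z^T\mathbb E_\nu[V_t]z$. Moreover,

$$\log\frac{dP_{\theta_\pm}}{dP_\nu}=\frac{h_\pm K}{\sigma^2}-\frac{h_\pm^2\,z^TV_tz}{2\sigma^2}\ \ge\ -\frac{h|K|}{\sigma^2}-\frac{h^2\,z^TV_tz}{2\sigma^2}.$$

By the triangle inequality for angles, every recommendation is an error for at least one of $\theta_\pm$. Put $s^2=h^2z^T\mathbb E_\nu[V_t]z/\sigma^2$ with $s\ge0$. The inequalities of Jensen and Cauchy–Schwarz give

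$$2p\ \ge\ \mathbb E_\nu\Big[\min_\pm\frac{dP_{\theta_\pm}}{dP_\nu}\Big]\ \ge\ e^{-s-s^2/2}.$$

Solving for $s$ gives $s\ge\varphi(p)$. ∎

Now take a budget $t$ for which $\bar V=\mathbb E_\theta[V_t]$ does not depend on $\theta$. Since $\operatorname{tr}\bar V\le t$, some unit vector $z$ has $z^T\bar Vz\le t/d$. Choose a unit vector $e\perp z$, and apply Lemma 1 with $\nu=(r\cos\alpha)e$ and $h_\pm=\pm r\sin\alpha$. This gives

$$\varphi\big(p_t(r,\alpha)\big)^2\le\frac{t\,r^2\sin^2\alpha}{d\,\sigma^2}.$$

Letting $t\to\infty$ along such budgets proves the theorem. ∎

## Appendix B: Proof of Theorem 2

Let $q=\sin^2\alpha<1/2$. Suppose that a two-stage policy has $\Gamma_{\mathcal A}(\alpha)\ge\Gamma^*(\alpha)$. Let $A_t$ and $B_t$ be the design matrices of its two stages, each multiplied by $(d-1+q)/t$. The pair lies in the compact set of positive semidefinite pairs with $\operatorname{tr}(A+B)\le d-1+q$.

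**Step 1: A deterministic inequality.** We claim that there is a matrix $A$ with the following property. For every unit vector $e$ there is $B$, with $(A,B)$ in this compact set, such that

$$\max_\pm\frac{\|\theta_\pm-e\|_A^2+\|\theta_\pm-\nu\|_B^2}{\|\theta_\pm\|^2}\ \ge\ q\tag{1}$$

for all $\nu\in\mathbb R^d$ and all nonzero $\theta_\pm$ with $\angle(\theta_+,\theta_-)\ge2\alpha$.

The law of $A_t$ does not depend on the rewards. Pass to a subsequence along which it converges weakly, and fix $A$ in the support of the limit.

Fix $e$ and $\rho>0$. Let $Q$ be the Gaussian law under which the first-stage rewards have parameter $\rho e$ and the second-stage rewards have parameter $\rho\nu$. Because the policy is two-stage, the law of $(A_t,B_t)$ under $Q$ does not depend on $\nu$. It converges along a further subsequence. By compactness, the support of the limit contains a point of the form $(A,B_\rho)$.

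Fix $\nu$ and $\theta_\pm$ as above, with $\rho\|\theta_\pm\|\le S$. Then

$$\log\frac{dP_{\rho\theta_\pm}}{dQ}=-\frac{t\rho^2}{2\sigma^2(d-1+q)}\Big(\|\theta_\pm-e\|_{A_t}^2+\|\theta_\pm-\nu\|_{B_t}^2\Big)+K_\pm,$$

where $K_\pm$ has mean zero and variance $O(t)$ under $Q$.

For $\varepsilon>0$, consider the event that $(A_t,B_t)$ is at distance less than $\varepsilon$ from $(A,B_\rho)$ and that $|K_\pm|\le t^{2/3}$ for both signs. By weak convergence and Chebyshev's inequality, its $Q$-probability is bounded away from zero for large $t$ in the subsequence. Every recommendation is an error for one of the two signs. Hence, for one fixed sign and infinitely many $t$, the intersection of this event with the error event has $Q$-probability at least a positive constant.

Changing measure on that intersection and letting $\varepsilon\to0$ shows that $(d-1+q)\Gamma_{\mathcal A}(\alpha)$ is at most the left side of (1), with $B_\rho$ in place of $B$. Since $(d-1+q)\Gamma^*(\alpha)=q$, any limit point $B$ of $B_\rho$ as $\rho\to0$ satisfies the claim.

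**Step 2: The total design is forced.** Let $V=A+B$ and take $\nu=e$ in (1).

- Taking $\theta_\pm=\pm Rz$ with $R\to\infty$ gives $z^TVz\ge q$ for every unit vector $z$.
- Taking $\theta_\pm=e\pm(\tan\alpha)f$ gives $f^TVf\ge1$ for every unit vector $f\perp e$.

As $\operatorname{tr}V\le d-1+q$, we must have $e^TVe=q$ and $f^TVf=1$ for all such $f$. Then $e$ minimizes the Rayleigh quotient, so it is an eigenvector, and

$$V=I-(1-q)ee^T .$$

In particular $e^TAe\le q$. Since $A$ does not depend on $e$, we conclude that $A\preceq qI$.

**Step 3: A perturbation in the second stage.** Choose $e$ and $f$ to be orthonormal eigenvectors of $A$, and take the matrix $B$ that belongs to $e$. Then $Bf=\beta f$ with $\beta\ge1-q>1/2$.

Let $\nu=e+sf$ with $s>0$ small. The numerator in (1) equals $\theta^TV\theta-2\langle\theta,g\rangle+c$, where

$$g=qe+\beta sf,\qquad c=q+\beta s^2 .$$

For a unit vector $z$ with $\langle z,g\rangle>0$, the choice $\theta=cz/\langle z,g\rangle$ makes the ratio in (1) equal to $z^THz$, where $H=V-gg^T/c$.

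Restrict $H$ to the plane of $e$ and $f$, and let $\lambda_1\le\lambda_2$ be its eigenvalues there. Direct computation gives

$$\lambda_1+\lambda_2=1-\frac{\beta(\beta-q)s^2}{c},\qquad\lambda_1\lambda_2=\frac{q\beta(1-\beta)s^2}{c}.$$

Hence $\lambda_1=\beta(1-\beta)s^2+O(s^4)$, and its eigenvector can be chosen to tend to $e$ as $s\to0$.

Let $z_\pm$ be the two unit vectors in the plane at angle $\alpha$ from this eigenvector. For small $s$ they satisfy $\langle z_\pm,g\rangle>0$, and

$$z_\pm^THz_\pm=q(\lambda_1+\lambda_2)+(1-2q)\lambda_1=q-\beta(1-q)(2\beta-1)s^2+O(s^4)<q .$$

This contradicts (1). ∎

## Appendix C: Proof of Theorem 3

Write $u=u_k$, $\theta=\theta^*$ and $N=\sum_{j\in\mathcal I}v_jv_j^T$. The design matrix is $V=kI-N$. For a unit vector $z$, define

$$F(z)=z^TVz-\omega\,\big(\langle z,u\rangle_+\big)^2 .$$

We first show that $F$ is large at every direction far from $\hat x$. We then show that it is unlikely to be large at the true direction.

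**Lemma 2.** *If $z$ is a unit vector with $\angle(z,\hat x)\ge\alpha$, then $F(z)\ge\min\{n,k\sin^2\alpha\}$.*

*Proof:* Let $\mu_1\ge\mu_2$ be the two largest eigenvalues of $M=N+\omega uu^T$. Since $0\le\omega\le n$, we have

$$\mu_1+\mu_2\le\operatorname{tr}M=m+\omega\le k .$$

On $u^\perp$ the quadratic forms of $M$ and $N$ agree, and their trace on that subspace is $mJ$. Hence $f^TMf\le mJ$ for every unit vector $f\perp u$. By the Courant–Fischer theorem, $\mu_2\le mJ\le m$. It follows that

$$m\mu_1+n\mu_2=m(\mu_1+\mu_2)+(n-m)\mu_2\le m(m+\omega)+(n-m)_+\,mJ=mk.\tag{2}$$

We may assume that $F(z)<n$. Since $z^TVz\ge k-m=n$, this forces $\langle z,u\rangle>0$. Therefore $F(z)=k-z^TMz$, and $z^TMz>m$.

Write $z=(\cos\psi)\hat x+(\sin\psi)f$, where $\psi=\angle(z,\hat x)$ and $f\perp\hat x$ is a unit vector. We check that $\psi<\pi/2$. For $\lambda\in[0,1]$, let $z_\lambda=(\cos\psi)\hat x+\lambda(\sin\psi)f$. Since $f^TMf\le\mu_2\le m$,

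$$z_\lambda^T(M-mI)z_\lambda\ \ge\ z^T(M-mI)z\ >\ 0 .$$

This quadratic form is nonpositive on $u^\perp$. So $\langle z_\lambda,u\rangle$ never vanishes, and it is positive for all $\lambda$. At $\lambda=0$ we get $(\cos\psi)\langle\hat x,u\rangle>0$, and thus $\cos\psi>0$. In particular, $\sin^2\psi\ge\sin^2\alpha$.

Finally, $F(z)\ge\ell(\sin^2\psi)$, where $\ell(s)=k-(1-s)\mu_1-s\mu_2$. The function $\ell$ is affine and nondecreasing, with $\ell(0)\ge0$. By (2), $\ell(n/k)\ge k-m=n$. Hence $\ell(s)\ge\min\{n,ks\}$ on $[0,1]$, which proves the lemma. ∎

Dividing the rewards and $\theta$ by $\sigma$, we assume from now on that $\sigma=1$.

**Lemma 3.** *Let $Z=\theta^TV\theta-2\langle\theta,b_k\rangle+\|b_k\|^2/(\omega+\kappa)$. Then $\mathbb E[e^{Z/2}]\le C\kappa^{-t/2}$.*

*Proof:* Let $\Pi_j$ be the orthogonal projection onto the span of batch $j$, and let $\Delta_j=b_j-b_{j-1}$. Let $\mathbb E_j$ denote expectation conditional on everything known when the actions of batch $j$ have been chosen but not yet played. Define

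$$L_j=\exp\Big(\tfrac12\|\Pi_j\theta\|^2-\langle\theta,\Delta_j\rangle\Big),\qquad\text{so that}\qquad\prod_{j=1}^kL_j=\exp\Big(\tfrac12\theta^TV\theta-\langle\theta,b_k\rangle\Big).$$

The actions of the batch are orthonormal, so $\Delta_j=\Pi_j\theta+\sum_ix_i\eta_i$, with the sum taken over the batch. For every vector $\xi$, the sub-Gaussian assumption gives

$$\mathbb E_j\big[L_je^{\langle\xi,\Delta_j\rangle}\big]\le\exp\Big(\tfrac12\|\Pi_j\theta\|^2+\langle\xi-\theta,\Pi_j\theta\rangle+\tfrac12\|\Pi_j(\xi-\theta)\|^2\Big)=e^{\|\Pi_j\xi\|^2/2}.$$

Let $a>1$, and let $b$ be a vector in the range of $\Pi_j$ that is known before the batch is played. Multiply the last inequality by $e^{\langle\xi,b\rangle}$ and integrate over $\xi\sim N(0,a^{-1}\Pi_j)$. The two Gaussian integrals give

$$\mathbb E_j\Big[L_j\exp\frac{\|b+\Delta_j\|^2}{2a}\Big]\le\Big(\frac a{a-1}\Big)^{h_j/2}\exp\frac{\|b\|^2}{2(a-1)}.\tag{3}$$

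We apply (3) with $a=a_j:=c_j+\kappa$, which exceeds $1$. Put $a_0=\kappa$. Since $c_j-1+\kappa\ge\kappa c_j$ and $\sum_jh_j=t$,

$$\prod_{j=1}^k\Big(\frac{a_j}{a_j-1}\Big)^{h_j/2}\le C\kappa^{-t/2}.\tag{4}$$

*Tracking.* Let $U_j=L_1\cdots L_j\exp\big(\|b_j\|^2/(2a_j)\big)$, with $U_0=1$. We claim that

$$\mathbb E_j[U_j]\le\Big(\frac{a_j}{a_j-1}\Big)^{h_j/2}U_{j-1}.\tag{5}$$

For a full batch, $a_j-1=a_{j-1}$, and (5) is (3) with $b=b_{j-1}$. For a short batch, $a_j=a_{j-1}$ and $\Delta_j\perp b_{j-1}$. Thus $\|b_j\|^2=\|b_{j-1}\|^2+\|\Delta_j\|^2$, and (5) follows from (3) with $b=0$.

Since $\omega=n$, we have $U_k=e^{Z/2}$. The lemma follows from (4) and (5).

*Committing.* Define $U_j$ as before for $j\le n$. For $j>n$, let

$$U_j=L_1\cdots L_j\exp\Big(\frac{\|b_n\|^2}{2(n+\kappa)}+\frac{\|b_j-b_n\|^2}{2a_j}\Big).$$

All short batches span $u_n^\perp$. So (5) holds for $j>n$ as well, by (3) with $b=b_{j-1}-b_n$. Hence $\mathbb E[U_k]\le C\kappa^{-t/2}$.

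It remains to show that $e^{Z/2}\le U_k$. Since $b_k-b_n\perp u_n$, we have

$$\|b_n\|^2=(1-J)\|b_k\|^2,\qquad\|b_k-b_n\|^2=J\|b_k\|^2 .$$

Also $\omega+\kappa=(1-J)(n+\kappa)+J(m+\kappa)$. The convexity of $1/x$ now gives

$$\frac{\|b_k\|^2}{\omega+\kappa}\le\frac{\|b_n\|^2}{n+\kappa}+\frac{\|b_k-b_n\|^2}{m+\kappa},$$

as required. ∎

To finish the proof of the theorem, write $\theta=rz$ with $\|z\|=1$, and $b_k=\|b_k\|u$. Minimizing the expression for $Z$ over the value of $\|b_k\|\ge0$ gives

$$Z\ \ge\ r^2\Big(z^TVz-(\omega+\kappa)\big(\langle z,u\rangle_+\big)^2\Big)\ \ge\ r^2\big(F(z)-\kappa\big).$$

By Lemma 2, an error implies $Z\ge r^2(\min\{n,k\sin^2\alpha\}-\kappa)$. Lemma 3 and Markov's inequality complete the proof. ∎

## Appendix D: Proof of Theorem 4

Let $\nu=(r\cos\alpha)e_1$ and $\bar V=\mathbb E_\nu[V_t]$. We apply Lemma 1 once for each coordinate, always with this $\nu$.

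The pair $\theta_\pm=\pm Re_1$ has angle $\pi$, and we may take $h=R+r\cos\alpha$. Hence

$$\bar V_{11}\ge\frac{\sigma^2\varphi\big(p_t(R,\pi/2)\big)^2}{(R+r\cos\alpha)^2}.$$

For $i=2,\dots,d$, the pair $\theta_\pm=\nu\pm(r\sin\alpha)e_i$ has norm $r$ and angle $2\alpha$. Hence

$$\bar V_{ii}\ge\frac{\sigma^2\varphi\big(p_t(r,\alpha)\big)^2}{r^2\sin^2\alpha}.$$

Adding these inequalities and using $\operatorname{tr}\bar V\le t$ proves the theorem. ∎

## Appendix E: Proof of Theorem 5

*(a)* In Theorem 4, take $R=S$, multiply by $\sigma^2/t$, and let $t\to\infty$ and then $r\to0$. This gives, for every $\alpha$,

$$\Gamma_{\mathcal A}(\pi/2)+\frac{d-1}{\sin^2\alpha}\,\Gamma_{\mathcal A}(\alpha)\le1.\tag{6}$$

At $\alpha=\pi/2$ we obtain $\Gamma_{\mathcal A}(\pi/2)\le1/d$. We can therefore write $\Gamma_{\mathcal A}(\pi/2)=w/(d-1+w)$ with $w\in[0,1]$. Then (6) becomes $\Gamma_{\mathcal A}(\alpha)\le\sin^2\alpha/(d-1+w)$. Also $\Gamma_{\mathcal A}(\alpha)\le\Gamma_{\mathcal A}(\pi/2)$, since $p_t(r,\alpha)$ is nonincreasing in $\alpha$. Together these give $\Gamma_{\mathcal A}\le G_w$.

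*(b)* Both policies have $k=t/(d-1+w)+O(1)$ and $n=wk+O(1)$.

For $\mathcal T_w$, we have $n\le m$ once $k\ge2$, and $c_j\ge wj/2$. Hence

$$C\le\exp\Big(\frac d2\sum_{j=1}^k\frac1{c_j}\Big)\le(ek)^{d/w}.$$

For $\mathcal C_w$, we have $n\ge m$, and the product telescopes to $C=(n+1)^{d/2}(m+1)^{(d-1)/2}$.

In both cases, Theorem 3 with $\kappa=1$ gives the stated error bound, uniformly over the direction of $\theta^*$. Hence $\Gamma_{\mathcal A}\ge G_w$.

By (a), $\Gamma_{\mathcal A}\le G_{w'}$ for some $w'$. Comparing $G_w\le G_{w'}$ at $\alpha=\pi/2$ gives $w'\ge w$, and comparing at small $\alpha$ gives $w'\le w$. Thus $\Gamma_{\mathcal A}=G_w$.

*(c)* As a function of $w$, $G_w(\alpha)$ increases up to $w=\sin^2\alpha$ and decreases afterwards. Its maximum is $\Gamma^*(\alpha)$. By (a) and (b), this is the optimal exponent. It is attained by the anytime policy $\mathcal T_{\sin^2\alpha}$ when $\alpha\le\pi/4$, and by the two-stage policy $\mathcal C_{\sin^2\alpha}$ when $\alpha\ge\pi/4$. Theorem 2 excludes two-stage policies when $\alpha<\pi/4$. ∎
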